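# Randomization Helps in Online Bin Packing: Asymptotic Ratio 1.5427 + ε against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** No deterministic algorithm for online bin packing has asymptotic competitive ratio below $1.54278$, and the best published algorithm has ratio about $1.5782$. We give, for every $\varepsilon>0$, a randomized algorithm with ratio $1.5427+\varepsilon$ against an oblivious adversary, for arbitrary sizes arriving in arbitrary order. Randomization therefore strictly lowers the optimal ratio, and the optimal randomized ratio lies between $1.5403$ and $1.5427$. The algorithm becomes deterministic if the sizes come from a fixed finite set known in advance, or if its bins are enlarged by any fixed amount. So no construction with a fixed finite set of sizes, however it branches, can reach the 2018 lower bound. The algorithm gives each item an allowance of bins roughly proportional to its size. Items that cannot be packed well within their allowance borrow partly filled bins, and the items that later fill their gaps repay the debt.

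## 1 Introduction

An online bin packing algorithm receives items of size at most $1$ and must put each into a unit bin before it sees the next. Balogh, Békési, Dósa, Epstein and Levin [3] proved that every deterministic algorithm has asymptotic competitive ratio at least $1.5427809\ldots$. Their Advanced Harmonic algorithm [2] has ratio $1.57829$, which Martin [12] lowered to $1.578215$ by tuning its parameters.

The adversary of [3] chooses each size after seeing where the previous item went, so its bound does not apply to randomized algorithms. For these the best published lower bound is $248/161=1.54037\ldots$ [4]. Chandra [5] asked in 1992 whether randomization helps. We show that it does.

1. **A randomized algorithm below the deterministic lower bound.** The ratio $1.5427+\varepsilon$ is achievable on every input fixed in advance (Theorem 1.1). The gap for randomized algorithms shrinks from $0.038$ to less than $0.0024$.
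2. **A limit for non-adaptive constructions.** The same ratio is achievable deterministically on any fixed finite set of sizes, and with any positive resource augmentation (Theorem 1.2). Martin [12] proves that certain extensions of one adversary tree are useless. Here we obtain a bound on all trees of non-adaptive batches at once.
3. **A mechanism for medium items.** The fraction of items just above $1/3$ that are paired depends on the bins available, and later items pay for an unfavourable choice (Sections 3.3 and 3.4). An adaptive pairing rule is asked for in [12, Section 8].

**Theorem 1.1.** *For every $\varepsilon>0$ there is a randomized online algorithm such that every input $I$ chosen independently of its random bits satisfies*
$$\mathbb E[\mathrm{ALG}(I)]\le(1.5427+\varepsilon)\,\mathrm{OPT}(I)+O_\varepsilon(1).$$
*Hence the optimal randomized asymptotic ratio against an oblivious adversary is strictly smaller than the optimal deterministic one.*

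**Theorem 1.2.** *For every $\varepsilon>0$, a deterministic algorithm achieves asymptotic ratio $1.5427+\varepsilon$ in each of the following settings:*

*(a) its bins have capacity $1+\eta$, for any fixed $\eta>0$, while the optimum uses unit bins;*

*(b) the bins are unit bins, and all sizes lie in a fixed finite set known in advance.*

We do not improve either bound for deterministic algorithms with unit bins and unrestricted sizes. The analysis is a weight-function argument with explicit constants. Its numerical inequalities are displayed in the text and were checked by hand, not by machine.

## 2 Preliminaries

### 2.1 The deterministic bound

The only bin packing result we import is the following. It gives the last sentence of Theorem 1.1.

**Theorem 2.1** ([3, Theorem 9]). *No deterministic online bin packing algorithm has asymptotic competitive ratio below $(1363-\sqrt{1387369})/120=1.5427809\ldots$*

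Throughout,
$$\rho=1.5427,\qquad \rho'=\rho-0.05=1.4927,\qquad \beta=2(\rho-1)=1.0854 .$$

### 2.2 Classes and weights

Let $1/\delta$ be a large multiple of the denominators of all interval endpoints used below. Items of size at most $\delta^2$ are glued by Next Fit into bundles, each treated as one item of size $\delta$. The number of items is then $n=O_\delta(\mathrm{OPT})$.

The *nominal size* $x$ of an item is its true size $\hat x$ rounded up to a multiple of $\delta^3$. Items of equal nominal size form a *class*. An item is *tiny* if $x\le1/42$, *fine* if $x\le0.102$, *small* if $x\le1/6$, and *medium* if $1/3<x\le1/2$.

A weight function $y\ge0$ is *feasible* if every set of total size at most $1$ weighs at most $\rho$. The *density* of an item is its weight divided by its size.

Our weight functions are linear on $(0,1/42]$. Elsewhere they are Lipschitz, apart from jumps at class boundaries and at thresholds that are compared with true sizes. We may therefore check feasibility at true sizes and costs at nominal sizes. The loss, including that from bundling, is $O(\delta)\,\mathrm{OPT}+O(1)$.

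## 3 The algorithm

An arriving item is first offered to the hosts of Section 3.4. If no host absorbs it, it follows a recipe from Section 3.2 or 3.3.

### 3.1 Bins and recipes

A *light* bin is one offered for further use. It has a *declared load*, an upper bound on everything its own class will put into it. It is *free* from its release until another item *takes* it. All other bins, including taken ones, are *heavy*.

Some light bins are *containers*. Unless stated otherwise, these are the light bins of small items. A *virtual container* is an empty bin that is used only if it is taken; its default declared load is $0$. Other bins are *real*.

A *recipe* lists the number of bins of each type per item. We write $F$ for its number of heavy bins per item. An item's *mode* says which recipe it follows. Once the mode is fixed, the item draws a random *role*, that is, a bin type. The probability of a role is the number of such bins per item times the number of items per bin. The item goes into the current bin for its class, mode and role.

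If a recipe has more room than it needs, the heavy bins receive only the remaining probability. Virtual containers are created by an independent coin. By default a light bin is released when it is opened, and its declared load is the nominal size of its planned contents.

The *allowance* of an item is
$$t(x)=\begin{cases}\rho x & x\le 1/6,\ x\notin(0.135,1/7],\\ \rho' x & 0.135<x\le1/7,\\ \rho' x+1/120 & 1/6<x\le1/3,\\ \rho' x+1/60 & 1/3<x\le1/2,\\ \min\{0.955,\ \rho x-0.005\} & 1/2<x\le1/\rho .\end{cases}$$
Every recipe for $x\le1/2$ in Sections 3.2 and 3.3, except mode A3, creates at most $t(x)$ bins per item, counting virtual ones. We write $k=\lfloor1/x\rfloor$.

### 3.2 Fixed recipes

**Sizes up to $1/18$.** Use $bx$ heavy bins with $k$ items. For each entry $(c,\sigma)$ of Table 1, use $cx$ containers of declared load $\sigma$ with $\lfloor\sigma/x\rfloor$ items. Appendix A shows that there is enough room. Containers of the first row are called tiny.

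*Table 1. In each row, $b+\sum c=\rho$.*

| sizes | $b$ | containers $(c,\sigma)$ |
|---|---|---|
| $(0,1/42]$ | .862 | (.265, .209), (.3057, .26), (.11, .319) |
| $(1/42,1/24]$ | .9 | (.41, .209), (.1027, .26), (.13, .319) |
| $(1/24,1/18]$ | .9 | (.271, .209), (.2417, .27), (.13, .319) |

**Sizes in Table 2.** For $x\in(x_0,x_1]$, use $bx_0$ heavy bins with $k$ items, $c_ix_0$ containers with $i$ items, and $\rho(x-x_0)$ virtual containers. In each row $b+\sum c_i=\rho$, and the room $kb+\sum ic_i$ is at least $1/x_0$. The last three columns are used in Section 6.

*Table 2. Here $j$ is the largest $i$ in the row, $P_1=b-\frac12\sum_{ix_1\le0.22}c_i$ (rounded up), and $P_2=2b-\rho+c_j$. The function $a$ is defined in (3) and is rounded down.*

| $(x_0,x_1]$ | $b$ | $i:c_i$ | room | $P_1$ | $P_2$ | $a(jx_0)$ |
|---|---|---|---|---|---|---|
| (1/18, .0563] | .9 | 3: .2567, 5: .386 | 18.0001 | .7717 | .6433 | .708 |
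| (.0563, 1/17] | .9 | 3: .27, 4: .0727, 5: .3 | 17.9008 | .765 | .5573 | .679 |
| (1/17, 1/16] | .9 | 3: .27, 4: .0727, 5: .3 | 17.0008 | .765 | .5573 | .586 |
| (1/16, .0636] | .9 | 3: .256, 4: .2, 5: .1867 | 16.0015 | .772 | .444 | .463 |
| (.0636, 1/15] | .9 | 3: .3427, 4: .3 | 15.7281 | .7287 | .5573 | .910 |
| (1/15, 1/14] | .941 | 3: .58, 4: .0217 | 15.0008 | .651 | .361 | .800 |
| (1/14, 1/13] | .941 | 2: .15, 3: .3317, 4: .12 | 14.0081 | .866 | .4593 | .647 |
| (1/13, .0795] | .941 | 2: .153, 3: .3927, 4: .056 | 13.0001 | .8645 | .3953 | .494 |
| (.0795, 1/12] | .941 | 2: .3, 3: .3017 | 12.7971 | .791 | .641 | 1.070 |
| (1/12, 1/11] | .9432 | 2: .173, 3: .4265 | 12.0007 | .8567 | .7702 | .953 |
| (1/11, .0939] | .943 | 2: .229, 3: .3707 | 11.0001 | .8285 | .714 | .749 |
| (.0939, .1] | .943 | 2: .35, 3: .2497 | 10.8791 | .768 | .593 | .677 |
| (.1, .102] | .97 | 2: .448, 3: .1247 | 10.0001 | .746 | .522 | .545 |
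| (.1595, 1/6] | .9455 | 1: .5972 | 6.2702 | .647 | – | – |

**The pair recipe.** This recipe has parameters $T$ and $m$. Per item, $T$ new bins receive two items each, and $m$ containers are taken and receive $k-1$ items each. The remaining items top up some of the pairs to $k$ items. The numbers of heavy and light bins are
$$F=\frac{1-2T-m}{k-2},\qquad K=T-F+m. \tag{1}$$

Fix a large integer $B$. Items of one class and mode that draw the pair role are collected in blocks of $2B$. Each block is paired by a uniformly random perfect matching of its positions, drawn in advance.

When a block is complete, its lightest $\lfloor BK/T\rfloor$ pairs are released. They are sorted by true load and cut into groups of $\lceil\sqrt B\rceil$. Each is declared with the largest load in its group. The other pairs wait to be topped up. A topping item that finds no waiting pair gets a bin of its own.

On $(0.102,0.1595]$ the default is $T=t(x)$ and $m=0$; call the resulting heavy count $F_0(x)$. On $(1/5,0.2286]$ we use $T=0.4596-0.772x$ and $m=0$, so $F=0.772x+0.0404$.

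**Marks.** In Table 2 and in the small pair classes, the fullest containers, $0.11x$ per item, are *marked*. Their declared load is raised to $0.2965$ if it is smaller.

**The remaining sizes.**

- On $(1/6,1/5]$, use $F=0.772x+0.0333$ bins with five items and $\max\{0,1-t-4F\}$ light bins with two. Spend the rest of the allowance on light bins with one item. Bins with two items occur only for $x<0.1875$.
- On $(0.2286,1/4]$, use $F=0.772x+0.0404$ bins with four items.
- On $(0.2595,1/3]$, use $F=u(x):=(1-t(x))/2$ bins with three items.
- On $(0.3775,1/2]$, use $F=\min\{1/2,\ x+0.0427\}$ bins with two items.
- An item above $1/\rho$ gets its own heavy bin.

In the middle three cases, each remaining item gets its own light bin. The light bin of any medium item is declared with the true size of that item.

### 3.3 Needy items

Five families of sizes are *needy*:
$$G=(\tfrac19,0.113]\cup(\tfrac18,0.128],\quad A=(\tfrac17,0.145],\quad Q=(\tfrac14,0.2595],\quad M=(\tfrac13,0.3775],\quad L=(\tfrac12,\tfrac1\rho].$$

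**Families $G$ and $A$.** Define a target heavy count $f$ for small items:

| $x$ in | $(0,\frac1{42}]$ | $(\frac1{42},\frac1{15}]$ | $(\frac1{15},\frac1{12}]$ | $(\frac1{12},\frac1{10}]$ | $(\frac1{10},\frac17]$ | $(\frac17,\frac16]$ |
|---|---|---|---|---|---|---|
| $f(x)$ | $.862x$ | $.9x$ | $.941x$ | $.941x+.00019$ | $.9x+.007025$ | $.862x+.013358$ |

Put $e=\max\{0,F_0-f\}$. On each of the three intervals of $G\cup A$ this decreases, starting from at most $0.002505$, $0.00334$ and $0.003307$ respectively. On $A$ put $D=\max\{0,\ 0.22155-\rho x\}$. Then $D<0.001165$ and $6D\le4e$.

These items use the pair recipe in the first applicable mode below, with $T=\rho x$ unless stated.

| mode | needs, and takes, a free container that is | parameters |
|---|---|---|
| G1 | not tiny, of load $\le0.209$ | $m=(k-2)e$ |
| G2 | tiny, of load $0.209$ | $m=(k-2)e$ |
| G3 | none | $m=0$ |
| A1 | tiny, of load $\le0.26$ | $m=4e$ |
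| A2 | of load $\le0.2819$ | $m=6D$ |
| A3 | none | $m=0$, $T=\rho x+D$ |

The $k-1$ items fit in each case. For A2, note that $D>0$ forces $x<0.14362$.

**Family $Q$.** The *request* of an item is $1-3x$. The item is *served* if some free container has declared load at most its request. Put
$$e(x)=\max\{0,\ u(x)-x-0.0427\}\le0.016546 .$$
Let $m=2e$ if the item is served, and $m=0$ otherwise.

There are $F=u-m/2$ heavy bins with three items. Of these, $m$ are containers, each chosen with the largest load that meets the request. There are also $t-F+m$ light bins with one item. Of these, $0.045$ are not containers, and the rest are containers of declared load $0.26$.

**Family $M$.** The request is $1-2\hat x$, and being served is defined as for $Q$. Put
$$s(x)=\max\{\beta x,\ 0.376+0.4(x-\tfrac13)\},\qquad d(x)=1-t(x)-s(x)>0 .$$
An unserved item uses $1-t$ new bins with two items and $2t-1$ light bins with one. A served item uses $s-d$ new bins with two items and $1-2s$ light bins with one, and is a *seeker* with probability $2d$. So $F=1-t$ or $F=s$.

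A seeker finds the largest declared load of a free container that meets its request. If a container of that load holds exactly one seeker, it joins that container. Otherwise it takes a free one of that load.

**Family $L$.** The *gap* of an item is $g=1-\hat x$. With probability $t(x)$ the item is *lone* and opens a bin. Otherwise it is a seeker and takes the free light bin of largest declared load at most $g$. If there is none, it opens a bin.

### 3.4 Hosts

The bin of a lone item is an *$L$-host*. The heavy bins with $k$ items that the other needy families build from new bins are *inner hosts*, with gap $1-kx$. A pair becomes a host when its first topping item enters.

An $L$-host accepts every item whose true size fits. An inner host accepts every small item whose nominal size fits. An $M$-host with $x\le0.37$ also accepts items of $Q$.

An item is *absorbed* if some unused host accepts it. If both kinds are available, fine items choose the inner kind and all others choose the $L$ kind. The kind is the item's mode.

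Each class keeps one current host of each kind. It fills that host with as many items as fit nominally, or with one item if the class is medium. It then takes the oldest unused host of that kind that accepts the arriving item. That host becomes *used*.

- In the $L$ mode the item enters the host. A fine item also creates $0.5x$ virtual containers.
- In the inner mode a fine item, or an item of $Q$, enters the host and creates $1.38x$ virtual containers.
- In the inner mode an item of $(0.102,1/6]$ uses $1.17x$ containers with one item and $0.21x$ light bins with two items, which are not containers. It enters the host with the remaining probability $1-1.59x$.

Finally, a container taken by an $L$-item of gap at least $0.3775$ is only *on loan*. Whenever no unused $L$-host of gap at least $0.3775$ exists, every container on loan is *replaced* by a free virtual one. The replacement keeps the declared load, type and release time of the original, and we regard the two as the same container.

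## 4 The ledger

### 4.1 Prices and rebates

After the run we assign a *price* to each light bin. An item's *cost* is determined as follows.

- Creating a real or virtual bin costs $1$. A replacement is charged to the borrower.
- The price of a light bin is credited to the items that produced it and charged to those that finally take it.

The total cost is at least the number of bins used, provided each light bin that is free at the end has price $0$ if it is real and price at most $1$ if it is virtual. All our prices have this property.

An absorbed item will cost no more than its weight. Its surplus is passed to the hosts. The amount a host collects is its *rebate*, which is credited to the items that built the host.

For every outcome of the run we shall give prices and a feasible weight function that covers all costs, net of rebates.

### 4.2 Two sampling lemmas

A *cell* consists of the items of one class and mode whose arrival times and true sizes lie in given intervals.

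**Lemma 4.1.** *Simultaneously for all cells and roles, the number of items that draw a role differs from its probability times the size of the cell by at most a random variable of expectation $O_\delta(1+\sqrt{n\log n})$. The same holds for the coins that create virtual containers.*

*Proof.* The input is fixed, so there are $O_\delta(n^4)$ choices of class, mode, role and intervals. Membership in a cell is decided before the role is drawn. Each difference is therefore a martingale with bounded steps. Apply Azuma's inequality and a union bound. ∎

Each scenario below uses $O_\delta(1)$ cells, so we compute with the rates in the recipes. There are two other sources of error. Unfinished bins, hosts and blocks, and topping items without a pair, contribute $O_\delta(B)$ plus a constant times the error in Lemma 4.1. Containers holding only one $M$-seeker number at most one per declared load, hence $O_\delta(1+n/\sqrt B)$, at any time. We suppress these errors until Section 6.6.

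Given a threshold $\vartheta$, call an item *low* if $\hat x<\vartheta/2$ and *high* otherwise.

**Lemma 4.2 (random pairs).** *Suppose a pair recipe costs $C$ per item, less a credit $p$ for each pair of load below $\vartheta$ among the lightest $K'\le K$ pairs per item. Suppose that*
$$C-pK'\le y_{\rm low}\le y_{\rm high},\qquad (y_{\rm high}-y_{\rm low})^2\le4pT\,(y_{\rm high}-C). \tag{2}$$
*Then the weights $y_{\rm low}$ and $y_{\rm high}$ cover the cost, up to a further error of expectation $O(nB^{-1/4})$. The threshold may depend on the run.*

*Proof.* A block's matching influences no other decision before the block is complete. So it is independent of the block's contents.

Fix the smallest fraction $\varphi$ of the block. The number of pairs inside this set has mean $\varphi^2B+O(1)$ and variance $O(B)$. Apply this at $B^{1/4}$ equally spaced values of $\varphi$ and use monotonicity. The expected maximum deviation over all $\varphi$ is then $O(B^{3/4})$. Grouping moves only $O(\sqrt B)$ loads across any threshold.

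A block with low fraction $\varphi$ therefore costs at most $C-p\min\{K',T\varphi^2\}$ per item. This is at most $\varphi y_{\rm low}+(1-\varphi)y_{\rm high}$. If the minimum is $K'$, use the first part of (2). Otherwise the second part of (2) is the required discriminant condition. The bound is linear in $\varphi$, so Lemma 4.1 lets us sum it over the blocks. ∎

At most one class contains both low and high items. For the other classes it suffices that $C-pK'\le y_{\rm low}$, or that $C\le y_{\rm high}$.

### 4.3 What a host absorbs

Suppose an inner host receives $j$ items of size $x$. It accounts for absorbed volume $U=jx/(1-1.59x)$ if $0.102<x\le1/6$, and $U=jx$ otherwise. Its rebate is $U$ times the surplus per unit size.

Each unit of absorbed volume creates $1.38$ bins, of which at least $1.17$ are containers of load at most $1/6$. In all cases these containers number at least $1.38jx$ per host. Also $jx$ is at least $j/(j+1)$ times the gap.

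A $Q$-host has $U\ge0.11$. Served $Q$-items take at most $0.128$ containers per host.

For an $M$-class with gap $2h$, put
$$n_0=\frac d{1-t},\qquad n_1=\frac d{s-d},\qquad U_0=\frac h{1-1.59h}.$$
To recover an amount $d$ per item, unserved items need a rebate of $n_0$ per host, and served items need $n_1$.

**Lemma 4.3.** *An $M$-host has $U\ge U_0$. Moreover $n_1/2\le n_0\le U_0$ and $n_1\le1.82\,U_0$. If $h\le0.1595$, then $n_1\le1.593\,U_0$.*

*Proof.* We have $U_0\le1.361h<0.227$. A $Q$-item gives $U>1/4$. A fine class gives $U\ge1.5h$ if $j\ge3$. If it has $j=2$, then $h<0.153$ and $U\ge4h/3\ge U_0$. Any other small class gives $U\ge1.59h$ if $j\ge2$, and has $x>h$ if $j=1$.

The inequality $n_1/2\le n_0$ is $s\ge3d$, which holds because $s\ge0.376$ and $d<0.11$.

As functions of $h$, the logarithmic derivatives of $d$, $1-t$ and $U_0$ are above $17$, below $3.6$ and below $10.4$ respectively. Also $s-d$ decreases in $h$. So $n_0/U_0$ and $n_1/U_0$ increase with $h$.

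At $h=1/6$ we have $n_0<0.226$, $n_1<0.4123$ and $U_0>0.2267$. At $h=0.1595$ we have $n_1<0.34035$ and $U_0>0.21369$. ∎

### 4.4 The first threshold

Two consequences of the absorption rule are used repeatedly. When an item of size at most $0.3775$ is not absorbed, no container is on loan. When a small item is not absorbed, all $Q$-, $M$- and $L$-hosts are used.

Let $\ell$ be the least declared load of a real light bin that is free at the end. Put $\ell=\infty$ if there is none. Call a cell of $L$-items *settled* if all its hosts are used.

**Lemma 4.4.** *The $L$-items of gap at least $\ell$ split into $O_\delta(1)$ cells. Each cell is settled, or else all its seekers take bins of declared load at least $\ell$ that are never replaced.*

*Proof.* Consider the item whose arrival released the bin defining $\ell$. It fits in every $L$-host of gap at least $\ell$. It was either unabsorbed, or absorbed in the inner mode although it prefers $L$-hosts. So all earlier hosts of gap at least $\ell$ were used.

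Every later seeker with such a gap sees this bin free, and so takes a bin of load at least $\ell$. Finally, the items of gap at least $0.3775$ that arrive up to the last replacement form settled cells. ∎

## 5 The scenarios with $\ell\le0.3775$

In this section all prices are at most $1$, so an $L$-item costs at most $1$. An $L$-item of gap $g\ge\ell$ gets weight at least $t(x)$. Since $(1-t)/t\le0.61g$, a settled cell is covered if each host gets a rebate of $0.61g$.

This rebate is always available here. Fine items will have surplus at least $0.9x$, and they fill three quarters of the gap. Other items up to $1/3$ will have density at least $1.32$, and they fill half of it. A medium item will weigh at least $0.48$.

### 5.1 The case $\ell\le1-1/\rho$

Every $L$-item has gap at least $\ell$.

*Suppose every A3-host with $D>0$ is used.* Take $y=\rho x$ and set all prices to $0$. Apart from the settled $L$-cells, only mode A3 can exceed its weight. It needs $D/F\le0.0084$ per host. Its gaps exceed $0.138$, so it receives at least $(\rho-1.38)\cdot0.069>0.011$.

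*Otherwise,* let $\tau$ be the last time such a host was opened and never used. At time $\tau$ no container of load at most $0.2819$ is free. All later items of size at most $0.135$ are absorbed.

Give each container of load at most $0.2819$ released before $\tau$ the price $0.088$ if it is tiny, and $1/6$ otherwise. All other prices are $0$. Take
$$y(x)=\rho'x+\frac{0.05}{6}\,(\lceil7x\rceil-1).$$
This is feasible because $\sum(\lceil7x\rceil-1)\le6$ in any bin. It is at least $t(x)$ on $(0.135,1/\rho]$ and at least $1$ beyond.

An unabsorbed tiny item supplies $0.5707x$ priced containers. Any other unabsorbed item up to $0.135$ supplies at least $0.3x$, net of those it takes. This is read from the tables; for pairs, use $T-F-0.11x\ge0.44x$. All these items therefore cost at most $\rho'x$.

An $A$-item costs at most $\rho x+0.088\cdot4e$ in mode A1, and at most $\rho x+D$ otherwise. Both bounds are at most $\rho x+0.05(1/6-x)=y(x)$.

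Items of $Q$, $M$ and $L$ pay prices only before $\tau$, and then their hosts are used by time $\tau$. Such $L$-cells are settled. Such inner hosts receive at least $(\rho'-1.38+1.17/6)U=0.3077U$. This exceeds $n_1/6$ for $M$, and $0.128/6$ for $Q$.

### 5.2 The case $1-1/\rho<\ell\le0.3775$

Put $\pi=0.13$ if $\ell\le0.371$, and $\pi=0.26$ otherwise. Let $r=0.11+0.4\pi$. Containers of declared load below $0.2965$ have price $\pi$. Other light bins of load below $\ell$ have price $1$, and the rest have price $0$.

The *saving* of an item is $\rho x-y(x)$. We assign the following savings and weights.

| items | saving or weight |
|---|---|
| $x\le1/18$ | saving $(0.11+0.57\pi)x$ |
| $1/5<x\le1/4$ | saving $0.0033+r(x-0.2)$ |
| other $x\le1/3$ | saving $rx$ |
| medium, $\hat x<\ell$ | weight $1-\rho/3<0.48577$ |
| in $M$, $\hat x\ge\ell$ | weight $t+\pi d$ |
| other medium | weight $1-F$ |
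| above $1/2$ | weight $1$ if the gap is below $\ell$, otherwise $t$ |

*Costs.* A small unabsorbed item supplies at least $0.11x$ containers of price $1$. It supplies at least $0.44x$ further containers, net of those it takes, and $0.57x$ further containers if it is tiny. The other two rows of Table 1 save $(0.13+0.5127\pi)x$, which suffices. Mode A3 loses $D$, but its $0.066$ further containers make up for this: $\pi(T-F-0.51x)\ge D$.

An item of $(1/6,1/5]$ supplies at least $0.048$ light bins of load below $0.3517$. An item of $(1/5,0.2286]$ costs $T=0.4596-0.772x$. An item of $Q$ saves at least
$$0.05(x-\tfrac16)+0.045+\pi(t-u-0.045)\ge rx .$$
The other unabsorbed items up to $1/3$ cost $F\le(\rho-r)x$. Absorbed items cost at most $1.38(1-\pi)x$.

An $M$-item with $\hat x\ge\ell$ has request below $0.2965$, so it pays only $\pi$ per container. The remaining costs follow from the recipes and Lemma 4.4.

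*Feasibility.* Count empty space as saving at rate $\rho$. A region of size $v<0.4$ that holds only items up to $1/3$ saves at least $0.0033+r(v-0.2)$.

Consider a bin whose large item has gap $g<\ell$. The other items weigh at most
$$\max\bigl\{\rho g-0.0033-r(g-0.2),\ \ 0.48577+(\rho-0.11-0.57\pi)(g-\tfrac13)\bigr\}.$$
This is below $0.5427$ at $(g,\pi)=(0.371,0.13)$ and at $(0.3775,0.26)$.

In any other bin, only an $M$-item of size $z\ge\ell$ can have negative saving. That saving is $-E(z)$, where $E(z)=\pi d(z)-0.05(z-\frac13)$. The function $E$ decreases faster than $rz$ increases. So it suffices to consider $z=z_0$, where $z_0=0.35178$ or $0.371$ in the two ranges. There $E(z_0)\le0.00881$ or $0.00511$.

- If the bin holds two such items, the rest saves at least $0.0033+r(0.8-2z_0)\ge2E(z_0)$.
- If it holds a large item of gap $g$, the rest saves at least $\max\{0.005,\ 0.5877-\rho g\}+r(g-z_0)$. This is at least $0.005+r(0.3777-z_0)\ge E(z_0)$.
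- A medium item below $\ell$ saves at least $0.028$. If the bin holds a medium item above $0.3775$, the rest saves at least $0.0058+r(0.4225-z_0)>0.013$.
- Otherwise the rest contains three items of $(1/5,1/4]$ and saves at least $0.0099$, or contains at most two and saves at least $0.22r$.

## 6 The scenarios with $\ell>0.3775$

Every light bin of declared load below $\ell$ now has price at least $1$, and the other light bins have price $0$. Some containers carry an additional *premium* $p$.

In Sections 6.1–6.4 we treat all light bins as having load below $\ell$. A recipe then costs $F$, plus the premiums it pays, minus the premiums it earns. An absorbed item costs minus the premiums it earns. We find weights for items up to $1/2$ that cover these costs and satisfy:

**(H)** *Every set of total size at most $1/2$ weighs at most $\rho-1=0.5427$.*

Section 6.5 adds the large items and corrects for finite $\ell$.

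### 6.1 The second threshold

Let $\tau$ be the last time an unserved item of $Q\cup M$ opened a host that is never used. Let $\theta$ be the least declared load of a container free at time $\tau$. Put $\theta=\infty$ if no container is free. Since the item was unserved, $\theta>0.2215$.

If there is no such time, let $\tau$ be the end of the run and put $\theta=0$. In that case all hosts of unserved items are used.

The premium is placed on the containers of load below $\theta$ released before $\tau$. All of them have been taken by time $\tau$. Call an item of $Q\cup M$ *exposed* if its request is below $\theta$.

**Lemma 6.1.** *Suppose $\theta>0$.*

*(a) After $\tau$ every small item is absorbed, and every fine item is absorbed in the inner mode.*

*(b) A $Q$-host opened after $\tau$ is never used. An $M$-host opened after $\tau$ can be used only by $Q$-items.*

*(c) If $\theta<\infty$, there is a time $\tau^*\le\tau$ with the following properties. Hosts opened before $\tau^*$ by a class containing unexposed items are used by time $\tau^*$. Unexposed items that arrive between $\tau^*$ and $\tau$ and are not absorbed are served and pay no premium.*

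*Proof.* The host opened at $\tau$ accepts all small items and is never used. This gives (a). Hosts are taken oldest first, which gives (b).

For (c), let $\tau^*$ be the release time of the container defining $\theta$. Absorbed items only produce containers of load at most $1/6$, so this container was released by an unabsorbed item. If that item was small, all $Q$- and $M$-hosts were used. Otherwise it was in $Q$ and $\theta=0.26$. Then the unexposed items are the $M$-items up to $0.37$, whose hosts accept $Q$.

Between $\tau^*$ and $\tau$ the container is free whenever no loan is outstanding. So an unexposed item is served and chooses a load of at least $\theta$. ∎

After $\tau$ no premiums are paid. By (b) and the choice of $\tau$, unserved $Q$-items open no hosts after $\tau$, so their number is within the error of Lemma 4.1. The hosts of unserved $M$-items after $\tau$ are all used by $Q$-items. These will weigh at least $0.29>n_0$, which brings the cost down to $s$.

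For $\theta<\infty$, an $M$-item weighs $1-t$ if it is exposed and $s$ otherwise. For $\theta=\infty$, every $M$-item weighs $1-t$. Since $s+d=1-t$, the larger weight covers any premium up to $1$. Other medium items weigh $F\le x+0.0427$.

Beside an $M$-item of size $\frac12-h$, condition (H) leaves weight
$$R(h):=\rho-2+t(\tfrac12-h)=0.30571\overline{6}-\rho'h$$
if that item weighs $1-t$. It leaves at least $\min\{\beta h,\ 0.1+0.4h\}\ge h$ if the item weighs $s$. Put
$$a(\theta)=\frac{R(\theta/2)}{\theta/2}=\frac{0.6114\overline{3}}{\theta}-\rho'. \tag{3}$$

In the next three subsections, items up to $1/4$ have density at most $\beta$, and items up to $1/8$ have density at most $1$. So (H) needs checking only for sets that contain an item of $(1/4,0.3775]$. In Sections 6.2 and 6.3, low and high refer to the threshold $\theta$.

### 6.2 The case $\theta\le0.26$

On $Q$, the function $\Lambda(x)=e(x)/(0.07355-0.228x)$ is nonincreasing and at most $1$. Put $\lambda=0$ if $\theta=0$, and $\lambda=1$ if $\theta>1/4$. Otherwise put $\lambda=\Lambda((1-\theta)/3)$, using the right limit at $1/4$. The premium is $p=\lambda/2$.

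For $x\le1/3$ take $y=(1-\lambda)y^0+\lambda y^1$. Here $y^0=x$ up to $1/4$, and $y^0=x+0.0427$ beyond. Also $y^1=0.772x+\gamma$, with $\gamma$ as follows.

| $x$ in | $(0,\frac1{14}]$ | $(\frac1{14},\frac18]$ | $(\frac18,\frac15]$, low | $(\frac18,\frac15]$, high | $(\frac15,\frac14]$ | $(\frac14,\frac13]$ |
|---|---|---|---|---|---|---|
| $\gamma$ | 0 | .00715 | .011 | .0333 | .0404 | .11625 |

*Costs.* Unless stated otherwise, we check $\lambda=0$ and $\lambda=1$ and interpolate. At $\lambda=0$, every recipe for $x\le1/4$ has $F\le x$.

At $\lambda=1$ the rows of Table 1 cost at most $0.7645x$. A row of Table 2 costs at most $P_1x_0\le0.772x_0+\gamma$. If marks reduce its credit, it costs at most $0.739x$. On $(1/6,1/4]$ we have $F=y^1$.

The small pair classes have $F\le0.986x$. A class of low items therefore costs at most $(0.986-0.223\lambda)x\le y$. The classes with high items are as follows.

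- Let $x\le1/8$. Write $x=\frac18-1.5w$, so that $0\le w\le0.0095$ and $\lambda\le\Lambda(\frac14+w)$. If $x\in G$ then $\lambda<1/3$, so in every mode the cost is at most $(1-2\rho x)/6$. This is at most $y$, because
$$\lambda(0.228x-0.00715)\le1.291\,e(\tfrac14+w)\le0.0226-2.272w\le x-\frac{1-2\rho x}6 .$$
- On $(1/8,1/7]$, at $\lambda=1$, we have $C=F+m/2\le0.12788$ and $y_{\rm high}\ge0.1298$. A mixed class occurs only when $\lambda=1$. It satisfies (2), since $0.0223^2<2\cdot0.1928\cdot0.0019$.
- On $(1/7,0.1595]$ we have $F+m/2\le0.14312<y^1$.

A served $Q$-item costs at most $u-(1-\lambda)e\le y$. An unserved exposed one costs $u\le y$, by the choice of $\lambda$. The other unserved $Q$-items have used hosts. They need $e/u<0.054$ per host and receive at least $0.772\cdot0.11$. Items of $(0.2595,1/3]$ cost $u\le y$.

An unexposed $M$-cell before $\tau$ costs $s$, or else its hosts are used before $\tau$. In the second case it needs $\max\{n_0,n_1/2\}\le U_0$ per host. It receives at least $\bigl(1-\lambda+\lambda(0.772+0.585)\bigr)U\ge U$.

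*Condition (H).* It is immediate for $y^0$ with an item of $(1/4,1/3]$. For $y^1$, the values $\gamma$ of the other items sum to at most $0.04045$, and $0.386+0.11625+0.04045=0.5427$.

The companions of an unexposed $M$-item weigh at most $\max\{h,\ 0.772h+0.0333\}$. This is at most $\min\{\beta h,\ 0.1+0.4h\}$.

An exposed $M$-item has $0.1225\le h<\theta/2$. If $\theta\le1/4$, then $\lambda\ge0.84$, and the companions weigh at most $0.108<R(1/8)$. Otherwise $\lambda=1$ and $h\le0.13$. The companions are low and weigh at most $0.772h+0.011\le R(h)$.

### 6.3 The case $0.26<\theta\le0.319$

The premium is $p=1$. Write $a=a(\theta)$, so $0.424<a<0.859$. The weights are as follows.

| items | weight |
|---|---|
| $x\le1/24$, and also $x\le1/18$ if $\theta>0.27$ | $0.39x$ |
| $1/9<x\le1/8$ | $\max\{a,0.43\}\,x$ |
| other low items | $ax$ |
| high, $x\le1/7$ | $x$ |
| high, $1/7<x\le1/6$ | $\min\{\beta x,\ 0.157\}$ |
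| $1/6<x\le1/4$ | $x$ |
| $1/4<x\le1/3$ | $\min\{x+0.0427,\ 0.3022\}$ |

*Costs.* The rows of Table 1 cost at most $0.3873x$. The exception is the third row when $\theta\le0.27$, which costs $0.629x<a(0.27)\,x$.

In Table 2, apart from the last row, only marked containers and the fullest type can miss the premium. If the fullest type has load $jx\ge\theta$ and includes all marked containers, the cost is at most
$$P_2x_0-\rho(x-x_0)\le a(jx)\,x\le ax .$$
If only marked containers miss the premium and $\theta\le0.2965$, the cost is at most $0.51x<a(0.2965)\,x$. If none miss it, the cost is at most $0.4x$. The last row consists of high items and costs less than $0.151$.

A small pair class of low items costs $2F-T$ when $\theta>0.2965$. This is at most $0.4289x$ on $(1/9,1/8]$ and at most $0.4232x$ elsewhere. When $\theta\le0.2965$ the marks add $0.11x$, but then $a>0.569$.

For the classes with high items put $C=F+m$. In a mixed class $y_{\rm low}\ge R(x)$. The following bounds give $C\le y_{\rm high}$ and (2).

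| $x$ in | $y_{\rm high}-C\ge$ | $y_{\rm high}-y_{\rm low}\le$ | $T\ge$ |
|---|---|---|---|
| $(0.13,1/7]$ | .01 | .051 | .2 |
| $(1/7,0.145]$ | .00532 | .0678 | .2203 |
| $(0.145,0.1595]$ | .0188 | .0894 | .2203 |

The middle row uses $C\le F_0+3e\le0.14973$.

A $Q$-item before $\tau$ earns the premium on its own containers. It costs at most $2F-t+0.045\le0.282$. After $\tau$ it is served and costs $F\le y$. The other items of $(1/6,1/3]$ also cost $F\le y$.

An unexposed $M$-cell before $\tau^*$ needs at most $n_1$ per host. Every absorbed item has surplus at least $0.424+1.17=1.594$ per unit size. By Lemma 4.3 this suffices when $h\le0.1595$. For $h>0.1595$ we need $1.82U_0$, and there are four cases.

- A fine class has $j\ge3$ and gives $(0.39+1.38)\cdot1.5h\ge1.95U_0$.
- Any other small class with $j\ge2$ gives $1.594\cdot1.59h\ge1.86U_0$.
- A small class with $j=1$ is high, has density at least $0.94$, and gives $2.11U_0$.
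- A $Q$-item gives more than $0.6$.

*Condition (H).* The companions of an exposed $M$-item are low. If $a\ge0.43$, or if none lies in $(1/9,1/8]$, they weigh at most $ah\le R(h)$. Otherwise they weigh at most $0.005+0.39h$, which is at most $R(h)$ because $h\le0.1595$.

In the remaining cases the companions have density at most $1$, which suffices, unless one of them is a high item of $(1/7,1/6]$. Suppose one is.

Beside an unexposed $M$-item, the companions then weigh at most $\min\{\beta h,\ 0.1006+0.39h\}$, which suffices. Beside an item of size $q\in(1/4,1/3]$, they weigh at most $0.0328+0.859(\frac12-q)$. The total is then largest at $q=0.2595$, where it is below $0.5417$.

### 6.4 The case $\theta=\infty$

No container has declared load above $0.319$, so this is the last case. Every container released before $\tau$ has premium at least $1$.

A small item starts with weight $2f(x)-\rho x$. Items of $(1/6,1/3]$ have the weights of Section 6.3, and their costs are bounded as they were there.

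An unabsorbed small item costs $2F$ minus the number of bins it creates. The tables and (1) show that this is at most $2f-\rho x$, except in modes G3, A2 and A3. In those modes the excess is at most $2e$. We cover it by surcharges or by rebates.

Let $\tau_A$ be the last time before $\tau$ at which a host of mode A2 or A3 was opened and is still unused at $\tau$. Define $\tau_G$ in the same way. If $\tau_A$ exists, use modes G2 and G3 for $\tau_G$; otherwise use mode G3 alone.

*If $\tau_A$ exists,* add a surcharge of $0.32$ to the tiny containers of load at most $0.26$ released before it. They have all been taken, and all later tiny items are absorbed.

Tiny items now get weight $0$, since $0.32\cdot0.5707>0.1813$. Items of $A$ get weight $R(1/6)=0.05693\overline3$. This covers mode A1, which costs at most $2f-\rho x+1.28e$. It also covers modes A2 and A3, which cost at most $\frac12-2(\rho x+D)\le0.0569$ before surcharges.

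*If $\tau_G$ exists,* add a surcharge of $0.4$ to the containers of load $0.209$ from the last two rows of Table 1 released before it. If $\tau_A$ does not exist, also add $0.32$ to the tiny containers of load $0.209$ released before $\tau_G$. All these containers have been taken, and all later items up to $1/18$ are absorbed.

The densities of the three rows drop to at most $0.0965$, $0.0933$ and $0.1489$. We raise the weight of each $G$-item by $0.4(k-2)e\ge2e$, which covers all its modes.

*Rebates.* Every cost not yet covered belongs to a cell whose hosts are used before $\tau$.

- A $G$-cell can be uncovered only if $\tau_G$ does not exist. It needs at most $0.065$ per host. Its gaps are at least $0.096$, so it receives at least $1.38\cdot0.048>0.066$.
- An $A$-cell can be uncovered if it precedes $\tau_G$, or if it has mode A2 or A3 and $\tau_A$ does not exist. In the first case its hosts are used by time $\tau_G$, because $A$-hosts accept $G$-items. It needs at most $(2e+0.4\cdot6D)/0.123<0.077$ per host. It receives at least $1.38\cdot0.065>0.089$.
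- A cell of $Q$ or $M$ pays surcharges only before $\tau_A$ or $\tau_G$. It needs at most $0.4\cdot0.128$ or $0.4n_1$ per host. It receives at least $1.17U$.

*Condition (H).* All items up to $1/4$ have density at most $1$, and $1-t\le0.5427-R(1/6)$ on $M$. So it suffices to show that a set of total size at most $1/6$ weighs at most $R(1/6)$.

Items up to $1/12$ have density at most $0.3393<6R(1/6)$. There is at most one larger item. If it lies in $(1/12,1/10]$, $(1/10,1/7]$ or $(1/7,1/6]$, the starting weights total at most
$$\frac{0.3393}6+0.00038,\qquad\frac{0.2573}6+0.01405,\qquad\frac{0.1813}6+0.026716$$
respectively. None of these exceeds $R(1/6)$.

An $A$-item with increased weight has companions of weight $0$. For a $G$-item with increased weight, the total is largest at the left endpoint or where $e$ vanishes. At the left endpoints it is at most
$$0.052893+\frac{0.0965}{24}\qquad\text{or}\qquad0.048651+\frac{0.1489}{18},$$
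and both are below $R(1/6)$.

### 6.5 Large items and finite $\ell$

If $\ell$ is finite, then $\ell\le0.4573$. The only light bins of price $0$ are those of medium items above $0.3775$ and pairs from $(1/5,0.2286]$. For finite $\ell$ we make three changes to the weights.

1. A medium item with $\hat x\ge\ell$ gets weight $1-F\le0.5798$.
2. An item of $(1/5,0.2286]$ with $\hat x\ge\ell/2$ is *blocked* and gets weight $0.4654-0.772x\le0.311$. Any other item of $(1/5,1/4]$ with $\hat x\ge\ell/2-0.001$ is *raised* and gets weight $0.772x+0.0764$.
3. Densities are increased, where necessary, to $0.44$ on $(0.102,1/8]$ and to $0.71$ on $(1/8,1/6]$.

The second change covers the pairs by Lemma 4.2, with $\vartheta=\ell$, $p=1$ and $C=T$. Indeed $0.0802^2<4\cdot0.283\cdot0.0058$.

Let $\alpha$ be $1$, $\max\{a,0.44\}$ or $0.44$ in the cases of Sections 6.2, 6.3 and 6.4 respectively. It bounds the density on $(0,1/8]$. Items that are neither medium nor blocked have density at most $1.24$ in the first case, and at most $1.171$ in the other two.

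The proofs of (H) also give the following fact. If $0.1775\le v<1/4$, a set of total size at most $v$ with no blocked or raised item weighs at most $v+0.008$.

Let $W(g)$ be the largest weight of a set of total size at most $g\le1/2$.

**Lemma 6.2.**

*(a) If $g<\ell$, then $W(g)\le0.5427$.*

*(b) $W(0.3775)\le0.4977$.*

*(c) If $g\ge\ell$, then $W(g)\le\overline W(g):=0.622+\alpha(g-0.4)$.*

*Proof.* (a) For $\ell=\infty$ this is (H), so let $\ell$ be finite.

The companions of a medium item have total size below $0.124$. Change 3 affects them only if $\alpha=0.44$. For an item of $M$ the total is then at most $0.48577+0.44\cdot0.124$. For a larger medium item, density at most $1$ suffices.

No blocked or raised item fits beside an item of $(1/4,1/3]$. Change 3 respects the density bounds used to prove (H) for such a set.

Suppose the set contains a blocked item of size $x$. The rest has size below $\ell/2\le x$. If the rest contains a raised item, the total is at most $0.4654+0.0764+0.0003$. Otherwise it is at most $0.4654+0.228x+0.008<0.53$.

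Every other set has density at most $1.154$ and weighs less than $0.53$.

(b) A set with a medium item weighs at most $0.48577+0.2573\cdot0.0442<0.4972$ in the case of Section 6.4, and less than $0.49$ in the other cases. A set with a blocked item weighs at most $0.311+0.1775+0.008$. Any other set weighs at most $1.24\cdot0.3775$.

(c) A set with two blocked items weighs at most $\overline W(g)$. A set with a medium item of size at least $\ell$ weighs at most $0.5798+\alpha(g-0.3775)\le\overline W(g)$.

A set with any other medium item satisfies (H), unless change 3 affects it. In that event $\alpha\le0.71$, and the set weighs at most $0.48577+0.71/6<0.606\le\overline W(g)$.

The remaining sets weigh at most $0.311+1.24(g-0.2)$ if $\alpha=1$, and at most $0.311+1.171(g-0.2)$ otherwise. It suffices to compare these bounds with $\overline W$ at $g=1/2$. ∎

We now give weights to the large items.

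*Items above $1/\rho$, and $L$-items with gap in $[0.3775,\ell)$,* get weight $1$. The latter never pay a premium, because every loan made before $\tau$ has been replaced by time $\tau$ whenever premiums exist. Their bins are feasible by Lemma 6.2(a).

*$L$-items with gap below $0.3775$* get weight $1.045$. They are seekers with probability $0.045$, so this covers a premium of $1$. Surcharges are paid only before $\tau_A$ or $\tau_G$, by cells whose hosts are then used. Such a cell needs less than $0.02$ per host and receives at least $0.04$. Their bins are feasible by Lemma 6.2(b).

*$L$-items with gap $g\ge\ell$* get weight $\max\{t(x),\ \rho-\overline W(g)\}$. By Lemma 4.4 an unsettled cell costs $t(x)$. A settled cell costs at most $1$. The rebate it needs per host is at most
$$\frac{\overline W(g)-0.5427}{t(1-g)}\le(0.207+0.261\alpha)\,g\le0.468\,g .$$
For the first inequality, $g\,t(1-g)$ is concave, so it suffices to check $g=0.3775$ and $g=1/2$. Each absorbed class pays this amount.

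- A fine class fills $3/4$ of the gap. In the case of Section 6.2 its density is at least $0.772$. In the other two cases it arrives before $\tau$, by Lemma 6.1(a), and its virtual containers earn $0.5x$. Its surplus is then at least $0.89x$ or $0.5x$ respectively.
- A class in $(0.102,1/8]$ fills $3/4$ of the gap at density at least $\min\{\alpha,0.772\}$.
- A class in $(1/8,1/6]$ fills $2/3$ of the gap at density at least $0.71$.
- A class in $(1/6,1/5]$ fills half of the gap at density at least $0.9385$.
- A class in $(1/5,1/4]$ fills $2/3$ of the gap at density at least $0.93$, or it is blocked or raised and fills half of it at density at least $1$.
- A larger item weighs at least $0.29$.

The bin of such an $L$-item is feasible. If its weight is $\rho-\overline W(g)$, use Lemma 6.2(c). Otherwise it saves at least $0.005$. Among its companions only blocked items can have negative saving. There are at most two of them, and each saves at least $-0.00246$.

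Finally consider a bin without a large item. It holds $i\le4$ blocked items. A medium item below $\ell$ saves at least $0.028$, which covers them all. Otherwise let $j$ be the number of medium items. The total saving, counting empty space, is at least
$$-0.00246\,i+0.00256\,j+0.3\,(1-0.2\,i-0.3775\,j).$$
This is positive whenever the items fit. The tightest case is $i=3$, $j=1$. So the weight function is feasible.

### 6.6 Proofs of the theorems

*Proof of Theorem 1.1.* Sections 5 and 6 give, for every outcome, a feasible weight function that covers the number of bins used up to the errors of Sections 2.2 and 4.2. Hence
$$\mathbb E[\mathrm{ALG}]\le(\rho+O(\delta))\,\mathrm{OPT}+O_\delta\bigl(nB^{-1/4}+\sqrt{n\log n}+B\bigr).$$
Recall that $n=O_\delta(\mathrm{OPT})$. Choose $\delta$ small and then $B$ large. The separation follows from Theorem 2.1 by taking $\varepsilon<8\cdot10^{-5}$. ∎

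*Proof of Theorem 1.2.* (a) Take $\delta\le\eta$. Round every size above $\delta^2$ down to a multiple of $\delta^3$, and run the algorithm on the rounded items. The optimum does not increase, and no true load exceeds $1+\eta$.

Each class now has a single true size. No class is mixed, so the matchings may be arbitrary. Within each class and mode, assign roles and virtual containers by a deterministic rule that keeps every count within a constant of its expectation. This replaces Lemma 4.1, and the rest of the analysis is unchanged.

(b) Choose $\eta>0$ so that no multiset of the permitted sizes has total in $(1,1+\eta]$. The algorithm of (a) then never overfills a unit bin. ∎

## 7 Related work and prior art

*Lower bounds.* The non-adaptive constructions run from Yao [15], through van Vliet [14], to Balogh, Békési and Galambos [4]. Chandra [5] carried the bound $1.536$ over to randomized algorithms. As recorded in [12, Section 7], the bound of [4] is the best published one that holds for them. The adversary of [3] adds branching and item-by-item adaptivity. Theorem 1.2(b) shows that branching alone cannot reach its value.

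*Upper bounds.* Size classes and reserved space go back to Yao [15] and to Lee and Lee [11], and were systematized by Seiden [13]. We take from [2] the use of several container types per class, and a weight analysis split by a threshold read off the final packing. Packing large items by their exact sizes, and keeping the smallest ones available for later matching, is due to Babel, Chen, Kellerer and Kotov [1]. Heydrich and van Stee [10] brought it to the classic problem. The grouping of pair loads is the linear grouping of [9], and the step function in Section 5.1 is a standard dual feasible function [8]. Larger online bins are studied in [6, 7].

*The starting point.* Martin [12] observes that an item outside a window just above $1/2$ can be packed at a cost proportional to its volume, and uses this to prove that the construction of [3] is rigid. The allowance $t$ turns that observation into a rule for an algorithm, and the family $L$ is essentially that window. The floor of $1.5762$ in [10] concerns algorithms that use fixed fractions. It does not apply here, because our fractions depend on the free containers and unused hosts.

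## 8 Open problems

1. **The deterministic upper bound.** Lemma 4.2 fails against an adaptive adversary, which can make one item of every pair high. Can hosts and loans be combined with a different treatment of pairs to approach $1.54278$?
2. **The randomized ratio.** It lies in $[248/161,\ 1.5427]$. Our constants were chosen to pass the deterministic bound, and we do not claim that they are optimal.
3. **Precision.** Does the optimal randomized ratio equal the supremum of the optimal ratios over finite sets of sizes?

## Appendix A. The room in Table 1

For a row of Table 1 put $N(x)=b\lfloor1/x\rfloor+\sum c\lfloor\sigma/x\rfloor$. We need $N(x)\ge1/x$.

Dropping the floors gives $xN(x)\ge b+\sum c\sigma-\rho x$. In the first two rows, $b+\sum c\sigma$ equals $1.031957$ and $1.053862$. This settles $x\le1/49$ in the first row and $x\le1/29$ in the second.

The function $N$ is nonincreasing. So an interval $(x',x'']$ is settled if $N(x'')\ge1/x'$. The chains below cover the remaining sizes. Each entry gives $x''$ and a lower bound on $N(x'')$.

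| row | start | chain |
|---|---|---|
| 1 | 1/49 | 1/48: 49.34; 1/47: 48.10; .0216: 47.24; 1/46: 46.93; 1/45: 46.07; 1/44: 45.21; .0232: 44.24; .0236: 43.11; 1/42: 42.81 |
| 2 | 1/29 | 1/28: 29.008; 1/27: 28.10; 1/26: 27.10; 1/25: 26.07; 1/24: 25.17 |
| 3 | 1/24 | 1/23: 24.14; 1/22: 23.002; .04557: 22.10; 1/21: 21.97; 1/20: 21.07; .052: 20.17; 1/19: 19.90; .053: 19.001; .054: 18.871; 1/18: 18.62 |
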